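\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\allowdisplaybreaks

\title{A short proof of point-identification for dynamic fixed effects logit models with time effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kitazawa (2026) shows that, subject to rank conditions, five time periods point-identify the dynamic fixed effects logit model with time dummies or time trends and yield linear, root-$N$ consistent, asymptotically normal estimators. This paper proves that theorem, for all of its estimators, by adding two pairs of path probabilities. The same two sums show in one paragraph that the model with time trends is point-identified with no rank condition at all. For the model with time dummies, the rank condition is shown to hold for almost all values of the dummies, apart from three degenerate cases in which it always fails.
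\end{abstract}

\section{INTRODUCTION}

The calculations of Honor\'e and Tamer (2006) suggested that time effects destroy point-identification in dynamic binary choice panels. Kitazawa (2026) shows that the logit model escapes this when five periods are observed and a rank condition holds. His proof imports moment conditions obtained with hyperbolic functions in Kitazawa (2022) and transforms them into twelve linear forms. It then evaluates determinants by computer algebra and corrects the variances of two-step estimators separately.

We give a self-contained proof that needs none of these steps. The key is to add the probabilities of two paths that differ only in the last outcome, with weights that cancel the middle logit denominator. Doing this twice gives one equation, already in linear form. Every other equation is a multiple of it or of its mirror image, and one use of the delta method covers all the estimators.

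The equation itself is known. It is equivalent to the conditions of Kitazawa (2022) and appears in this form in Honor\'e and Weidner (2025), who verify it by substituting the path probabilities. Dobronyi et al.\ (2026) obtain equivalent conditions from the full likelihood. Dano, Honor\'e and Weidner (2026) derive it from a general construction based on cyclic permutations of the periods. Cancelling a denominator by weighting the last outcome is the device behind the transition functions of Dano (2023), and our two sums are a stripped-down use of it. The linear systems and the estimators are Kitazawa's.

Keeping the two sums apart also gives an inequality, and with it a direct proof of identification for time trends that uses no matrix and has no exceptional parameter values. The closest earlier argument is that of Honor\'e and Weidner, who show that the equations for one initial state have at most two solutions.\footnote{See section 2.1.3 of the December 2021 version of arXiv:2005.05942. They also use monotonicity of the moment functions to identify models with covariates, an idea on which appendix D draws.} For time dummies, we prove that the rank condition assumed by Kitazawa holds generically.

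Section 2 sets up the linear systems and states Kitazawa's theorem, whose whole proof is in appendices A and B. Section 3 states the two additional results, which are proved in appendices C and D. Section 4 concludes.

\section{LINEAR MOMENT CONDITIONS}

We observe $N$ independent and identically distributed individuals over $T$ periods, with $N\to\infty$ and $T$ fixed. The individual subscript is omitted. Estimation uses five consecutive periods $t-3,\dots,t+1$.

\subsection{Model with time dummies}

The binary outcomes satisfy
\[
\Pr(y_t=1\mid\eta,y_1,\dots,y_{t-1})
=\frac{\exp(\eta+\gamma y_{t-1}+TD_t)}{1+\exp(\eta+\gamma y_{t-1}+TD_t)},
\qquad 2\le t\le T.
\]
The joint law of the real-valued fixed effect $\eta$ and the initial value $y_1$ is unrestricted. A parameter is \emph{point-identified} if it has the same value in every specification of the model that generates the observed distribution of outcomes. With $\Delta TD_t=TD_t-TD_{t-1}$, put
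\[
g=\exp(\gamma),\qquad r=\exp(\Delta TD_t),\qquad s=\exp(\Delta TD_{t+1}).
\]
Let $H$ be an event, determined by $y_1,\dots,y_{t-2}$, on which $y_{t-2}=j$. Write $P_{abc}$ for the probability that $H$ occurs and $(y_{t-1},y_t,y_{t+1})=(a,b,c)$, and put
\[
Q_0=P_{001}+P_{010}+P_{011},\qquad Q_1=P_{110}+P_{101}+P_{100}.
\]

\begin{lemma}
For $3\le t\le T-1$ and every such $H$,
\begin{align}
s^{-1}P_{001}+rs\,g^{-j}P_{100}+r\,g^{1-j}P_{101}&=Q_0, \tag{$U_j$}\\
s\,P_{110}+(rs)^{-1}g^{j-1}P_{011}+r^{-1}g^{j}P_{010}&=Q_1. \tag{$V_j$}
\end{align}
\end{lemma}

The derivation is in appendix A. The \emph{A system} consists of $U_0$, $U_1$, $(r/g)V_1$ and $rV_0$, that is,
\begin{equation}\label{eq:A}
\begin{aligned}
s^{-1}P_{001}+rs\,P_{100}+rg\,P_{101}&=Q_0 &&(j=0),\\
s^{-1}P_{001}+(rs/g)P_{100}+r\,P_{101}&=Q_0 &&(j=1),\\
(r/g)Q_1-(rs/g)P_{110}-(sg)^{-1}P_{011}&=P_{010} &&(j=1),\\
r\,Q_1-rs\,P_{110}-(sg)^{-1}P_{011}&=P_{010} &&(j=0).
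\end{aligned}
\end{equation}
It is linear in the seven \emph{transformed parameters} $r$, $1/s$, $rs$, $rg$, $r/g$, $1/(sg)$, $rs/g$, which are treated as free unknowns. The \emph{B system} consists of $(rg)^{-1}U_0$, $r^{-1}U_1$, $V_1$ and $V_0$. It is linear in the same list with $r$ and $s$ replaced by their reciprocals.

In either system, $H=\{y_{t-2}=j\}$ gives rows 1--4 and $H=\{y_{t-2}=j,\ y_{t-3}=1\}$ gives rows 5--8. We make the system square by deleting any one row. Alternatively, we delete rows 1 and 5, or rows 3 and 7, together with the unknown that occurs only there. The latter systems are called A--(1+5), A--(3+7), B--(1+5) and B--(3+7).

Each square A system contains $r$, $1/s$, and at least one of $rg$ and $r/g$. Each square B system contains the corresponding quantities. Hence $\gamma$, $\Delta TD_t$ and $\Delta TD_{t+1}$ are linear combinations of the logarithms of the unknowns. The remaining difference comes from $U_0$ or $V_1$ dated $t-1$:
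\begin{equation}\label{eq:back}
e^{\Delta TD_{t-1}}=\frac{Q_0-r^{-1}P_{001}}{rP_{100}+gP_{101}}
\qquad\text{or}\qquad
e^{-\Delta TD_{t-1}}=\frac{Q_1-rP_{110}}{r^{-1}P_{011}+gP_{010}}.
\end{equation}
Here the paths are those of $(y_{t-2},y_{t-1},y_t)$, with $H=\{y_{t-3}=0\}$ in the first formula and $H=\{y_{t-3}=1\}$ in the second.

\subsection{Model with time trends}

Now $TD_t=\varphi(t-\tau)$, so that $r=s=\exp(\varphi)$ at every date. The A and B systems still apply. The \emph{C system} consists of $U_0$, $s^{-1}U_1$, $V_1$ and $sV_0$, each dated $t$ with $H=\{y_{t-2}=j\}$ and dated $t-1$ with $H=\{y_{t-3}=j\}$. Its eight rows are linear in the eight transformed parameters
\[
s,\quad 1/s,\quad s^2,\quad 1/s^2,\quad sg,\quad s/g,\quad g/s,\quad 1/(sg).
\]
The logarithms of $s$ and $sg$ give $\varphi$ and $\gamma$.

For any of the square systems, the \emph{rank condition} is that its population coefficient matrix be nonsingular. The \emph{estimators} are obtained by replacing probabilities with sample frequencies, solving the system, and applying the transformations above. They are exactly the A, B and C estimators of Kitazawa (2026), including his two-step estimators.\footnote{In his notation, $g=1+\delta$, $r=\phi_t$ and $s=\phi_{t+1}$. Multiplied by the indicator of $H$, his $\Theta^{(1)},\dots,\Theta^{(4)}$ have means $Q_0,-P_{001},-P_{100},-P_{101}$, and his $\Xi^{(1)},\dots,\Xi^{(4)}$ have means $-Q_1,P_{110},P_{011},P_{010}$.}

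\begin{theorem}[Kitazawa, 2026]
Take any square A or B system in the model with time dummies, or any square A, B or C system in the model with time trends. Suppose that its rank condition holds.
\begin{enumerate}
\item[(i)] The transformed parameters are point-identified from the five periods. So are $(\gamma,\Delta TD_{t-1},\Delta TD_t,\Delta TD_{t+1})$ in the first model and $(\gamma,\varphi)$ in the second.
\item[(ii)] The estimators of all these parameters are uniquely defined with probability tending to one. They are root-$N$ consistent and jointly asymptotically normal, and their asymptotic covariance matrix is consistently estimated by substituting sample frequencies.
\end{enumerate}
\end{theorem}

The proof is in appendix B. In a longer panel, the theorem applies to each set of five consecutive periods.

\section{RANK CONDITIONS}

This section asks how restrictive the hypothesis of Theorem 1 is. Nothing in it is needed for that theorem.

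\subsection{Model with time dummies}

\begin{proposition}
Fix $\gamma$ and the joint law of $(\eta,y_{t-3})$.
\begin{enumerate}
\item[(a)] If $\gamma\ne0$ and neither $\eta$ nor $y_{t-3}$ is almost surely constant, then A--(3+7) and B--(1+5) satisfy the rank condition for Lebesgue-almost all $(TD_{t-2},\dots,TD_{t+1})$.
\item[(b)] Otherwise, every square A or B system fails the rank condition for all values of the time dummies.
\end{enumerate}
\end{proposition}

The two systems in (a) are those used in Kitazawa's experiments with time dummies. The proof is in appendix C.

\subsection{Model with time trends}

\begin{theorem}
In the model with time trends, five consecutive periods point-identify $(\gamma,\varphi)$ for all parameter values and every law of $(\eta,y_1)$. Four consecutive periods suffice if the outcome in the first of them takes both values with positive probability.
\end{theorem}

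The proof is in appendix D. Appendix C also gives the rank condition of the C system explicitly and shows that it can hold.

\section{DISCUSSION AND CONCLUSION}

The fifth period plays different roles in the two models. With time dummies, it supplies a second row for each equation. With time trends, identification needs it only to guarantee that both initial states occur. Kitazawa (2026, footnote 4) reports from the 2025 version of Dobronyi et al.\ that generic identification of the trend model with four periods is open. Theorem 2 settles this whenever both initial states occur.

Theorem 2 concerns identification only, and the linear estimators still need their rank conditions. In particular, the A and B systems are singular whenever $\gamma=0$, which matters if one wishes to test for state dependence. We do not decide whether the model with time dummies remains point-identified wherever its rank conditions fail.

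\medskip
\noindent{\bf Postscript:} Kitazawa also checks by computer algebra that the moment functions are linearly independent.\footnote{See Kruiniger (2020) for linear independence in general panels.} This can be seen directly unless $g=s=1$. Write $U_j$ as the statement that a function of the path has mean zero on $H$. When $y_{t+1}$ changes from 0 to 1, this function changes by $s^{-1}-1$ if $(y_{t-1},y_t)=(0,0)$, by $rg^{-j}(g-s)$ if $(y_{t-1},y_t)=(1,0)$, and not at all if $y_t=1$. By symmetry, the function for $V_j$ changes for some path with $y_t=1$ and for none with $y_t=0$. So no nontrivial combination of the two is free of $y_{t+1}$. Applying this to each value of $(y_{t-3},y_{t-2})$ gives independence for A and B. Applying it at date $t$ and then at date $t-1$ gives independence for C.

\section*{REFERENCES}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Dano, K. (2023) ``Transition probabilities and moment restrictions in dynamic fixed effects logit models,'' arXiv:2303.00083.
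\item Dano, K., B.E. Honor\'e, and M. Weidner (2026) ``Dynamic panel multinomial logit models,'' arXiv:2610.17104.
\item Dobronyi, C., J. Gu, K. Kim, and T.M. Russell (2026) ``Identification of dynamic panel logit models with fixed effects,'' arXiv:2104.04590 (first version 2021).
\item Honor\'e, B.E. and E. Tamer (2006) ``Bounds on parameters in panel dynamic discrete choice models,'' \emph{Econometrica}, 74, 611--629.
\item Honor\'e, B.E. and M. Weidner (2025) ``Moment conditions for dynamic panel logit models with fixed effects,'' \emph{Review of Economic Studies}, 92, 3112--3137.
\item Kitazawa, Y. (2022) ``Transformations and moment conditions for dynamic fixed effects logit models,'' \emph{Journal of Econometrics}, 229, 350--362.
\item Kitazawa, Y. (2026) ``Linear estimations of dynamic fixed effects logit models only with time effects,'' arXiv:2604.24150.
\item Kruiniger, H. (2020) ``Further results on the estimation of dynamic panel logit models with fixed effects,'' arXiv:2010.03382.
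\end{list}

\appendix
\section*{APPENDICES}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Derivation of the linear equations}

We prove Lemma 1. Condition on $\eta$ and on a history with $y_{t-2}=j$, and let $p_{abc}$ denote the conditional path probabilities. With $x=e^{\eta+\gamma j+TD_{t-1}}$, $u=e^{\eta+TD_t}$ and $v=e^{\eta+TD_{t+1}}$,
\[
p_{000}=\frac{1}{(1+x)(1+u)(1+v)},\qquad
p_{100}=\frac{x}{(1+x)(1+gu)(1+v)}.
\]
Since $p_{001}=v\,p_{000}$ and $p_{101}=v\,p_{100}$, we have the two sums
\begin{equation}\label{eq:sums}
p_{000}+\frac uv\,p_{001}=\frac{1}{(1+x)(1+v)},\qquad
\frac vx\,p_{100}+\frac{gu}{x}\,p_{101}=\frac{v}{(1+x)(1+v)}.
\end{equation}
They add up to $1/(1+x)=p_{000}+p_{001}+p_{010}+p_{011}$. The weights $u/v=s^{-1}$, $v/x=rs\,g^{-j}$ and $gu/x=r\,g^{1-j}$ are free of $\eta$. Cancelling $p_{000}$ and integrating over $H$ gives $U_j$.

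The \emph{mirror image} $1-y_t$ follows the same model, with fixed effect $-\eta-\gamma$, the same $\gamma$, and time dummies $-TD_t$. Its equation $U_{1-j}$ is $V_j$. \qed

\subsection{Estimators for transformed and original parameters}

We prove Theorem 1. Let $\pi$ be the vector of the 32 probabilities of $(y_{t-3},\dots,y_{t+1})$, and let $\hat\pi$ be the vector of sample frequencies. The chosen system has the form $X(\pi)\alpha=Y(\pi)$, where $X$ and $Y$ are known linear maps. By Lemma 1, the transformed parameters of every specification that generates $\pi$ solve it. They therefore equal $X(\pi)^{-1}Y(\pi)$, which has positive entries.

The original parameters follow by taking logarithms and, for $\Delta TD_{t-1}$, by (\ref{eq:back}). The denominators in (\ref{eq:back}) are positive because $y_{t-3}$ takes both values; otherwise an A or B system would have at most four independent rows. Thus the vector $\theta$ of all the parameters equals $G(\pi)$ for a known map $G$, which proves (i).

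The map $G$ is composed of rational functions with nonzero denominators and logarithms of positive numbers. Hence it is continuously differentiable near $\pi$, with Jacobian $J$, say. The estimator is $G(\hat\pi)$, so the multinomial central limit theorem and the delta method give
\[
\sqrt N\,\bigl(G(\hat\pi)-\theta\bigr)\ \xrightarrow{d}\
\mathrm N\bigl(0,\ J(\pi)\,(\operatorname{diag}\pi-\pi\pi')\,J(\pi)'\bigr).
\]
The covariance matrix is continuous in $\pi$, which completes (ii). \qed

\subsection{On the rank conditions}

We prove Proposition 1. Up to row operations, B is the A system of the mirror image, and B--(1+5) corresponds to A--(3+7). So it is enough to treat A.

\medskip\noindent\emph{Part (b).} If $\eta$ or $y_{t-3}$ is constant, the two rows of each equation are proportional, and the rank is at most four. If $\gamma=0$, then $P_{001}=rs\,P_{100}$ and $P_{011}=rs\,P_{110}$ for every $H$. Adding $1$ to the unknowns $1/s$ and $1/(sg)$, and subtracting the number $rs$ from the unknowns $rs$ and $rs/g$, then leaves every row of (\ref{eq:A}) unchanged. These four unknowns occur in every square A system.

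\medskip\noindent\emph{Part (a).} After subtracting rows, we may use the events $H_{kj}=\{y_{t-3}=k,\ y_{t-2}=j\}$ for $k=0,1$. Put $[K,L]_j=K(H_{0j})L(H_{1j})-K(H_{1j})L(H_{0j})$. Each of the three equations of A--(3+7) contains one unknown of its own, with nonzero coefficients. Eliminating these from the homogeneous system leaves
\begin{align*}
\xi_2[P_{001},P_{101}]_0+\xi_3[P_{100},P_{101}]_0&=0,\\
\xi_2[P_{001},P_{100}]_1+\xi_1[P_{101},P_{100}]_1&=0,\\
\xi_1[Q_1,P_{011}]_0-\xi_3[P_{110},P_{011}]_0&=0,
\end{align*}
where $\xi_1,\xi_2,\xi_3$ stand in the places of $r,1/s,rs$. The rank condition is therefore $D\ne0$, where
\begin{align*}
D={}&[P_{100},P_{101}]_0\,[P_{001},P_{100}]_1\,[Q_1,P_{011}]_0\\
&-[P_{001},P_{101}]_0\,[P_{101},P_{100}]_1\,[P_{110},P_{011}]_0 .
\end{align*}
The logistic function is holomorphic and bounded on the strip $|\operatorname{Im}z|<\pi/2$, so $D$ is real-analytic in the four dummies. It suffices to find one point where $D\neq0$. We choose the dummies in order.

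Let $\mu_k$ be the law of $\eta$ given $y_{t-3}=k$, and let $\nu_{kj}$ be its law given $H_{kj}$ and $y_{t-1}=1$. With $\beta=e^{TD_{t-2}}$, Bayes' rule shows that $\nu_{0j}=\nu_{1j}$ only if the measures $(1+\beta e^\eta)^{-1}\mu_0$ and $(1+\beta g e^\eta)^{-1}\mu_1$ are proportional. If they were proportional for all $\beta$, letting $\beta\to0$ would give $\mu_0=\mu_1$. The strictly monotone function $(1+\beta ge^\eta)/(1+\beta e^\eta)$ would then be almost surely constant, and so would $\eta$. We can therefore fix $TD_{t-2}$ and $TD_{t-1}$ so that $\nu_{0j}\ne\nu_{1j}$ for both $j$.

Put $F_{kj}(z)=\int(1+e^{\eta+z})^{-1}d\nu_{kj}$. This is the survival function of $\varepsilon-\eta$ for an independent logistic $\varepsilon$. The logistic characteristic function has no zeros, so $F_{0j}\ne F_{1j}$.

Set $z=TD_t$ and let $TD_{t+1}\to-\infty$, so that $s\to0$. For $H=H_{kj}$, write $F=F_{kj}$ and $m=\Pr(H,\,y_{t-1}=1)$. Since $v=su$ and $u=rg^{-j}x$, dominated convergence gives
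\begin{align*}
&Q_1\to m,\qquad P_{100}\to mF(z+\gamma),\qquad P_{101}/s\to g^{-1}m\,(1-F(z+\gamma)),\\
&P_{001}/s\to rg^{-j}mF(z),\qquad P_{011}/s\to rg^{1-j}m\,(1-F(z)).
\end{align*}
The second product in $D$ is thus $O(s^4)$, and $D/s^3$ tends to a positive multiple of
\[
(F_{00}-F_{10})(z+\gamma)\cdot
\Bigl(\frac{F_{01}}{F_{11}}(z)-\frac{F_{01}}{F_{11}}(z+\gamma)\Bigr)\cdot
(F_{00}-F_{10})(z).
\]
The three factors are analytic in $z$, and the outer two are not identically zero. If the middle one were, $F_{01}/F_{11}$ would be periodic with limit one at $-\infty$, forcing $F_{01}=F_{11}$. Hence the product is nonzero for some $z$, and $D\ne0$ for small $s$. \qed

\medskip\noindent\emph{The C system.} Suppose that $y_{t-3}$ takes both values, and let the two rows in a bracket now be the two dates. Eliminating $sg$, $s/g$, $g/s$ and $1/(sg)$ in the same way leaves four equations with two terms each. The rank condition becomes
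\begin{align*}
&[P_{001},P_{101}]_0\,[P_{110},P_{011}]_0\,[P_{110},P_{010}]_1\,[P_{001},P_{100}]_1\\
&\qquad\ne[P_{100},P_{101}]_0\,[Q_1,P_{011}]_0\,[P_{011},P_{010}]_1\,[Q_0,P_{100}]_1 .
\end{align*}
It holds, for example, when $\gamma=0$, $\varphi\ne0$ and $\eta$ is constant. The left side vanishes because $P_{001}=s^2P_{100}$ at both dates. The right side does not, because
\[
\frac{P_{101}}{P_{100}}=\frac{P_{011}}{P_{010}}=v,\qquad
\frac{Q_1}{P_{011}}=\frac{x(1+u+v)}{uv},\qquad
\frac{Q_0}{P_{100}}=\frac{u+v+uv}{x}
\]
all change when $x$, $u$ and $v$ are multiplied by $s\ne1$.

\subsection{On uniqueness with time trends}

We prove Theorem 2. The second of five consecutive outcomes always takes both values, so it suffices to treat four periods $t-2,\dots,t+1$.

Let two specifications, with parameters $(g,s)$ and $(g',s')$, generate the same distribution. Interchanging them and passing to the mirror image if necessary, we may assume $\varphi'\ge|\varphi|$, so that $s'\ge s$ and $s'\ge1$. Take $H=\{y_{t-2}=j\}$, with $j=0$ if $g'\ge g$ and $j=1$ otherwise. Put
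\[
M=s^2g^{-j}P_{100}+s\,g^{1-j}P_{101},
\]
and define $M'$ likewise from $(g',s')$. The second sum in (\ref{eq:sums}) equals $(1+u)p_{001}$, so $M\ge P_{001}$. Subtracting the two versions of $U_j$ gives
\[
M'-M=\Bigl(\frac{s'}{s}-1\Bigr)\frac{P_{001}}{s'}\le\Bigl(\frac{s'}{s}-1\Bigr)M,
\qquad\text{that is,}\qquad M'\le\frac{s'}{s}\,M.
\]
On the other hand, passing from $M$ to $M'$ multiplies its two positive terms by $(s'/s)^2(g'/g)^{-j}$ and $(s'/s)(g'/g)^{1-j}$. By the choice of $j$, both factors are at least $s'/s$, and one of them is larger unless $(g',s')=(g,s)$. Hence $(g',s')=(g,s)$. \qed

\end{document}
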